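# An extragradient method of optimal order for noisy strongly pseudomonotone equilibrium problems with unknown constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diminishing stepsizes solve a strongly pseudomonotone equilibrium problem without knowledge of its modulus $\gamma$ or its Lipschitz-type constant $L$. We ask how much accuracy this ignorance must cost when the data are noisy. The bifunction is convex in its second argument, and each observation is perturbed by an unbiased linear term of variance at most $\sigma^2$. We construct a method that receives only a starting point, an arbitrary number $\lambda_0>0$ and a budget of $n$ observations. Its mean-square error is at most
$$9R^2e^{-n/(C\kappa)}+C\frac{\sigma^2}{\gamma^2n}\qquad\text{whenever}\qquad \frac n{\log^2n}\ge C\big(\kappa+|\log(\lambda_0L)|\big).$$
Here $\kappa=L/\gamma$, $R$ is the initial distance to the solution, and $C$ is an absolute constant. The noise term is minimax optimal even among methods that know all the constants, with no logarithmic or doubly logarithmic loss. In contrast, the inertial extragradient method with bounded predetermined stepsizes and inertia at most $1/4$ loses a factor $\log n$ in the worst case, even after averaging.

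**Keywords:** Equilibrium problem, strongly pseudomonotone bifunction, stochastic approximation, parameter-free method, variational inequality.

**2020 MSC:** 47J25, 62L20, 90C15, 90C33.

## 1. Introduction

Consider a nonempty closed convex set $K$ in a real Hilbert space $\mathbb H$ and a bifunction $f:K\times K\to\mathbb R$ that vanishes on the diagonal. The *equilibrium problem* of Blum and Oettli [3] is to
$$\text{find }x^*\in K\text{ with }f(x^*,y)\ge0\text{ for all }y\in K.\tag{EP}$$
It contains convex minimization, variational inequalities and Nash games.

Extragradient methods for (EP) were developed in [20]. For strongly pseudomonotone bifunctions of Lipschitz type, Hieu [8] used diminishing stepsizes to avoid any knowledge of the constants. Ur Rehman, Pakkaranang, Hussain and Wairojjana [17] added inertia and studied the strong convergence of
$$\begin{cases}w_k=x_k+\theta_k(x_k-x_{k-1}),\\ y_k=\arg\min_{y\in K}\{\lambda_kf(w_k,y)+\frac12\|w_k-y\|^2\},\\ x_{k+1}=\arg\min_{y\in K}\{\lambda_kf(y_k,y)+\frac12\|w_k-y\|^2\},\end{cases}\tag{1.1}$$
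where $\lambda_k\to0$, $\sum\lambda_k=\infty$ and $0\le\theta_k\le\theta<\sqrt5-2$. They give no rate, and their six stepsize sequences perform very differently. This raises the question of whether a method that does not know the constants can be as fast as one that does.

With exact data, self-adaptive stepsizes give linear convergence [18]. The question is harder with noisy data, where a change in the observed values may come from either the bifunction or the noise. When the constants are known, strongly pseudomonotone variational inequalities admit mean-square error $O(1/n)$ [11]. The optimal number of observations for mean-square error $\varepsilon^2$ is of order $\kappa\log(R/\varepsilon)+\sigma^2/(\gamma\varepsilon)^2$ [13].

Earlier ways of dispensing with the constants require more structure or lose a factor.

- Polyak–Ruppert averaging [16] is asymptotically optimal, but needs differentiability at the solution.
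- For strongly convex minimization, Juditsky and Nesterov [10] adapt to the modulus with a logarithmic loss. Carmon and Hinder [4] do so with a doubly logarithmic loss, for bounded stochastic gradients.
- Exponentially decreasing stepsizes [19] adapt to $\gamma$ and $\sigma$ in smooth minimization, with logarithmic losses and with $L$ known.
- For strongly monotone variational inequalities, Ji, Lan and Zhu [9] obtain a sample complexity that is optimal up to logarithms without knowing the modulus.

Without strong convexity, an unbounded price of adaptation is unavoidable [1, 5, 12].

We prove that under strong pseudomonotonicity and the Lipschitz-type condition the price is an absolute constant, once $n/\log^2n\ge C(\kappa+|\log(\lambda_0L)|)$. All of $\gamma,L,\sigma,R$ are unknown and $K$ may be unbounded. The noise is an unbiased linear perturbation that needs only a bounded variance. To our knowledge the result is new even for strongly convex stochastic minimization. It is a complexity result: the absolute constants are very large, the method stores $O(n)$ points, and proximal subproblems are solved exactly.

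The difficulty is that trying many stepsizes splits the budget. Short trials cannot simply replace long ones, because they cannot detect a drift of size $\sigma/\sqrt n$ in an unknown direction. We therefore measure the drift accurately once per round, at a stored set of points. We then multiply it by a factor $B$ and add it to the bifunction as a linear tilt. A stepsize can now be tested by a run that is $B$ times shorter, and the costs of the tests add up to a constant multiple of one long run.

Three ingredients have earlier sources. The stored points form an accuracy certificate in the sense of Nemirovski, Onn and Rothblum [14]. Judging a stepsize by the distance its iterates travel is an idea of Carmon and Hinder [4]. Shortening an aggregate vector by mixing in an opposing one goes back to Wolfe [21].

Section 2 states the assumptions and tools. Section 3 presents the method and its error bound. Section 4 gives lower bounds, including one for (1.1), and treats the Nash–Cournot model.

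## 2. Preliminaries

The space $\mathbb H$ is separable and all random quantities are assumed measurable. The letter $C$ denotes absolute constants. For a convex lower semicontinuous $\phi:K\to\mathbb R$ and $\lambda>0$, put
$$\operatorname{prox}_{\lambda\phi}(x)=\arg\min_{z\in K}\{\lambda\phi(z)+\tfrac12\|z-x\|^2\}.$$

**Definition 2.1.** The bifunction $f$ is

(i) *strongly pseudomonotone* with modulus $\gamma>0$ if $f(x,y)\ge0$ implies $f(y,x)\le-\gamma\|x-y\|^2$;

(ii) *of Lipschitz type* if $f(x,z)\le f(x,y)+f(y,z)+k_1\|x-y\|^2+k_2\|y-z\|^2$ on $K$ for some $k_1,k_2>0$.

**Lemma 2.2** (see [2]). *If $y=\operatorname{prox}_{\lambda\phi}(x)$, then $\lambda(\phi(z)-\phi(y))\ge\langle x-y,z-y\rangle$ for all $z\in K$. Moreover, $\|x-y\|$ is nondecreasing in $\lambda$.*

**Lemma 2.3.** *Let $X_1,\dots,X_m$ be adapted, with conditional means zero and finite conditional variances $v_1,\dots,v_m$. Let $a,b>0$.*

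(i) (Kolmogorov–Doob) *If the $X_i$ take values in a Hilbert space, then*
$$\mathsf P\Big(\max_k\Big\|\sum_{i\le k}X_i\Big\|>a\Big)\le a^{-2}\,\mathsf E\sum v_i.$$

(ii) (Dubins–Savage [6]) *If they are real, then*
$$\mathsf P\Big(\sum X_i\ge a\sum v_i+b\Big)\le\frac1{1+ab}.$$

**Assumption 1.** There are $x^*\in K$, $L\ge\gamma>0$ and $\sigma\ge0$ such that, for all $x,y,z\in K$:

(f1) $f(x,x)=0$ and $f(y,x^*)\le-\gamma\|y-x^*\|^2$.

(f2) $f(x,z)\le f(x,y)+f(y,z)+\frac L2\|x-y\|^2+\frac L2\|y-z\|^2+\sigma\|y-z\|$.

(f3) $f(x,\cdot)$ is convex and lower semicontinuous.

(f4) A *query* at $x$ returns the function $\hat f(x,\cdot)=f(x,\cdot)+\langle\xi,\cdot-x\rangle$. Given the past, $\xi$ has mean zero and $\mathsf E\|\xi\|^2\le\sigma^2$.

Condition (f1) holds if $f$ is strongly pseudomonotone and $x^*$ solves (EP). The Lipschitz-type condition gives (f2) with $L=\max\{2k_1,2k_2,\gamma\}$. The last term of (f2) is an extra allowance that admits discontinuous operators. We write $\kappa=L/\gamma$.

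Projecting $\xi$ onto the closed span of $K-K$ changes no answer, so we assume that $\xi$ lies in that subspace. Two answers at the same point then determine the difference of their noise vectors.

## 3. An algorithm and its error analysis

The method has three building blocks.

**Moves.** A *move* from $x\in K$ with stepsize $\lambda$ and tilt $b\in\mathbb H$ is one extragradient iteration. It makes two queries:
$$\phi=\hat f(x,\cdot)+\langle b,\cdot-x\rangle,\qquad y=\operatorname{prox}_{\lambda\phi}(x),$$
$$\psi=\hat f(y,\cdot)+\langle b,\cdot-y\rangle,\qquad x^+=\operatorname{prox}_{\lambda\psi}(x).$$
It records the observable numbers
$$d=\|x-y\|,\qquad \Delta=\lambda[\phi(x^+)-\phi(y)-\psi(x^+)],\qquad e=\max\{\Delta-d^2/9,\,0\}.$$

**Trials.** The *trial* $\mathcal T(c,b,\lambda,\rho,m)$ starts at $c$ and makes $2m$ consecutive moves $x_t\mapsto(y_t,x_{t+1})$, $0\le t<2m$, with stepsize $\lambda$ and tilt $b$. It is

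- *rough* if $\sum e_t>\rho^2$;
- *far* if it is not rough and $\sum\|y_t-c\|^2>2m\rho^2$;
- *near* otherwise.

For a near trial, let $T$ be the first index in $\{m+1,\dots,2m\}$ with $\|x_T-c\|\le5\rho$. Lemma 3.3 shows that it exists. Put
$$\bar y=\frac1T\sum_{t<T}y_t,\qquad \ell'(z)=\frac{\rho^2+\langle x_T-c,z-c\rangle}{\lambda T}.$$

**Certificates.** A *certificate* consists of finitely many points $y_i\in K$, positive weights $p_i$ with sum one, stored answers $\hat f_i=f(y_i,\cdot)+\langle\xi_i,\cdot-y_i\rangle$, an affine function $\ell$, and numbers $r,G\ge0$. Its *centre* is $c=\sum p_iy_i$ and its *spread* is $V=\sum p_i\|y_i-c\|^2$. We require that $G>0$ whenever $r>0$, and that
$$-\sum p_i\hat f_i\le\ell\ \text{ on }K,\qquad V\le r^2,\qquad\|\nabla\ell\|\le G,\qquad\ell(c)\le rG.\tag{3.1}$$

**Algorithm 3.1** (Extragradient method with unknown constants).

**Initialization:** Choose $x_0\in K$, $\lambda_0>0$ and a budget $n\ge2^{13}$. Put $Q=2^{12}$, and let $\nu=2^J$ be the largest power of two with $80\nu\le n$.

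**Step 1** (Approach). Start with $x=x_0$ and $\lambda=2^\nu\lambda_0$. Repeat the following $3\nu$ times. Make an untilted move from $x$. If $e=0$, replace $x$ by $x^+$; otherwise halve $\lambda$.

**Step 2** (First certificate). Query the resulting point $x$ once. Using this answer as $\phi$ each time, make untilted moves from $x$ with $\lambda=2^\nu\lambda_0,2^{\nu-1}\lambda_0,\dots,2^{-\nu}\lambda_0$. Stop at the first move with $e=0$, or at the last move. Take its point $y$ and answer $\psi$, with weight one, and set
$$\ell(z)=\frac{\|x-z\|^2-\|x^+-z\|^2+2e}{2\lambda},\qquad r=d+\sqrt e,\qquad G=\frac{2r}\lambda.$$

**Step 3** (Rounds). For $k=J-1,\dots,0$, perform the following *round* of size
$$N=N_k=\nu\,2^{-\min\{k,\lceil2\log_2J\rceil\}}.$$

**(a) Resample.** Replace each $\hat f_i$ by the average of $\lceil Np_i\rceil$ new answers at $y_i$. Add the affine function $\sum p_i(\hat f_i^{\rm old}-\hat f_i^{\rm new})$ to $\ell$. Replace $G$ by $\max\{G,\|\nabla\ell\|,\ell(c)/r\}$, omitting the last entry if $r=0$.

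**(b) Cancel the slope.** Skip this part if $G=0$. Start with $\lambda=2^N\lambda_0$. Let $m$ take the value $1$ exactly $2N$ times, and then the values $2,4,\dots,N$ once each. For each $m$, put $B=N/m$ and $\rho=\lambda NG/Q$, and run
$$\mathcal T(c,-B\nabla\ell,\lambda,\rho,m).$$
Halve $\lambda$ after every trial that is not far.

After all these trials, consider the last one that was not far. If there is none, or if it was rough, change nothing. If it was near, use its data as follows. Multiply the old weights by $B/(B+1)$. Adjoin $y_0,\dots,y_{T-1}$, with their answers $\hat f(y_t,\cdot)$ and weights $1/((B+1)T)$. Set
$$\ell\leftarrow\frac{B\ell(\bar y)+\ell'}{B+1},\qquad r\leftarrow Q(r+3\rho),\qquad G\leftarrow\frac{5G}Q.$$

**(c) Shrink the radius.** Skip this part if $r=0$. Put $\rho=r/Q^2$ and run $\mathcal T(c,0,\rho/(NG),\rho,N)$ from the current centre.

- If it is near, replace the certificate by $y_0,\dots,y_{T-1}$ with their answers, equal weights, the function $\ell'$, and the numbers $r\leftarrow2\rho$, $G\leftarrow5G$.
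- If it is far, change nothing.
- If it is rough, set $r\leftarrow\max\{\rho,\sqrt V\}$ and $G\leftarrow Q^2G$.

**Output:** The centre $\hat x$ of the final certificate.

For a move, let $\xi'$ and $\xi$ be the noise vectors at $x$ and $y$, and put $\eta=\sigma+\|\xi\|+\|\xi'\|$. Inequality (3.3) below is the usual extragradient estimate; compare [17, Lemma 3.4].

**Lemma 3.2.** *Every move satisfies*
$$\|x^+-y\|\le d/3+\sqrt e,\tag{3.2}$$
$$-2\lambda\psi(z)\le\|x-z\|^2-\|x^+-z\|^2-\tfrac79d^2+2e\qquad(z\in K).\tag{3.3}$$
*If $\lambda L\le1/16$, then $e\le2\lambda^2\eta^2$, and $e>0$ implies $d\le7\lambda\eta$.*

*Proof.* Lemma 2.2 gives
$$\lambda(\phi(x^+)-\phi(y))\ge\langle x-y,x^+-y\rangle,\qquad \lambda(\psi(z)-\psi(x^+))\ge\langle x-x^+,z-x^+\rangle.$$
Add these inequalities. For $z=y$ we get $\|x^+-y\|^2\le\Delta$, because $\psi(y)=0$. For general $z$, expanding the inner products gives
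$$-2\lambda\psi(z)\le\|x-z\|^2-\|x^+-z\|^2-d^2-\|x^+-y\|^2+2\Delta.$$
Since $\Delta\le d^2/9+e$, both (3.2) and (3.3) follow.

The tilt cancels in $\Delta$. If $\lambda L\le1/16$, then (f2) and $\|x^+-y\|^2\le\Delta$ give
$$\Delta\le\tfrac1{32}(d^2+\Delta)+\lambda\eta\sqrt\Delta\le\tfrac1{32}d^2+\tfrac12\Delta+\lambda^2\eta^2.$$
Thus $\Delta\le d^2/16+2\lambda^2\eta^2$, which implies the last two assertions. □

For a trial we write $H=\rho/(\lambda m)$.

**Lemma 3.3.** *In a near trial the index $T$ exists, and*
$$\frac1T\sum_{t<T}\|y_t-c\|^2\le2\rho^2,\qquad\|\nabla\ell'\|\le5H,\qquad\ell'(c)\le\rho H,$$
$$-\frac1T\sum_{t<T}\hat f(y_t,z)\le\ell'(z)+\langle b,z-\bar y\rangle\qquad(z\in K).\tag{3.4}$$

*Proof.* By (3.2),
$$\|x_{t+1}-c\|\le\tfrac13\|x_t-c\|+\tfrac43\|y_t-c\|+\sqrt{e_t}.$$
Put $A^2=\sum_{t=1}^{2m}\|x_t-c\|^2$. The trial starts at $c$, so Minkowski's inequality gives $A\le A/3+\frac43\sqrt{2m}\,\rho+\rho$. Hence $A\le5\sqrt m\,\rho$, and $T$ exists. The three bounds follow from $T>m$. To get (3.4), sum (3.3) over $t<T$ and use $\|c-z\|^2-\|x_T-z\|^2\le2\langle x_T-c,z-c\rangle$. □

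**Lemma 3.4.** *For every realization of the noise, Algorithm 3.1 maintains a certificate and makes at most $n$ queries.*

*Proof.* Every operation preserves the requirement that $G>0$ when $r>0$. We check (3.1).

In Step 2 it follows from (3.3), from $\|x^+-x\|\le2r$, and from $\ell(y)\le r^2/\lambda$.

Part (a) preserves (3.1) by construction. If $r=0$, all points equal $c$, so $\ell(c)$ does not change.

In part (b),
$$B\ell(z)+\langle-B\nabla\ell,z-\bar y\rangle=B\ell(\bar y),$$
so (3.4) gives the first condition of (3.1). Since $H=BG/Q$, the new slope has norm at most $5G/Q$. Put $\bar r=r+3\rho$, using the old $r$. The new weighted points have mean-square distance at most $\bar r^2$ from the old centre $c$. Hence the new spread is at most $\bar r^2$, and the centre moves by at most $\bar r$. At $c$, the new affine function is at most
$$G(r+\sqrt2\rho)+\rho G/Q\le G\bar r.$$
At the new centre it is therefore at most $G\bar r(1+5/Q)\le(Q\bar r)(5G/Q)$.

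In part (c) we have $H=G$. In the near case, the spread is at most $2\rho^2$ and $\ell'(\bar y)\le(1+5\sqrt2)\rho G\le(2\rho)(5G)$. In the rough case, neither $G$ nor $rG$ decreases, and $V\le r^2$ still holds.

Steps 1 and 2 use at most $9\nu$ queries. A round that starts with $M$ stored points uses at most $N+M$ queries in (a), $16N$ in (b), and $4N$ in (c). It adds at most $2N$ points. Since $N_k\le\nu2^{-k}+\nu/J^2$, we have $\sum N_k\le3\nu$ and $\sum kN_k\le\frac52\nu$. The total number of queries is at most
$$9\nu+21\sum N_k+J+2\sum kN_k\le78\nu\le n.\qquad\square$$

The remaining quantities are used only in the analysis. The noise of a certificate is the affine function
$$\omega(z)=\sum p_i\langle\xi_i,z-y_i\rangle.$$
Its *error*, denoted $\mathrm{err}$, is the least $\varepsilon\ge0$ such that $\|\nabla\omega\|\le\varepsilon$ and $|\omega(c)|\le\varepsilon r$. It is finite because $\omega(c)=0$ when $r=0$. Put
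$$u=\gamma r,\qquad\Psi=G+\frac u{Q^4}+\mathrm{err},\qquad\Gamma=-\sum p_if(y_i,x^*).$$

**Lemma 3.5.** *If $g\ge G+\mathrm{err}$, then*
$$\gamma\sqrt{V+\|c-x^*\|^2}\le g+\sqrt{ug},\qquad\gamma\|c-x^*\|^2\le\Gamma\le\frac{3(u+g)^2}{2\gamma}.$$

*Proof.* By (f1) and (3.1),
$$\gamma(V+\|c-x^*\|^2)\le\Gamma\le\ell(x^*)+\omega(x^*)\le g(r+\|c-x^*\|).$$
With $X=\gamma\sqrt{V+\|c-x^*\|^2}$, this gives $X^2\le\gamma\Gamma\le g(u+X)$. Hence $X\le g+\sqrt{ug}$ and $u+X\le\frac32(u+g)$. □

The next lemma says what each outcome of a trial reveals about the unknown constants.

**Lemma 3.6.** *Fix $\delta>0$, and consider a trial whose parameters are determined by the past. Outside an event of conditional probability at most $42\sigma^2/(m\delta^2)$, the following hold.*

(i) *If the trial is rough, then $H\le\max\{\delta,16L\rho/m\}$.*

(ii) *If it is far, then $\gamma\rho\le3(\gamma\|c-x^*\|+\|b\|+H+\delta)$.*

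(iii) *If it is near, then $\omega'(z)=\frac1T\sum_{t<T}\langle\xi_t,z-y_t\rangle$ satisfies $\|\nabla\omega'\|\le\delta$ and $|\omega'(c)|\le\delta\rho$.*

*Proof.* Let $\chi_t$ be the indicator of $\sum_{j\le t}\|y_j-c\|^2\le2m\rho^2$. It is determined before $\xi_t$ is drawn. Consider the four inequalities
$$\sum_{t<2m}\eta_t^2\le\frac{m^2\delta^2}2,\qquad\max_{k\le2m}\Big\|\sum_{t<k}\xi_t\Big\|\le m\delta,\qquad\max_{k\le2m}\Big|\sum_{t<k}\chi_t\langle\xi_t,y_t-c\rangle\Big|\le m\delta\rho,$$
$$\sum_{t<2m}\langle\xi_t,x^*-y_t\rangle\le\frac\gamma4\sum_{t<2m}\|y_t-x^*\|^2+\frac{2m\delta^2}\gamma.$$
They are trivial if $\sigma=0$. Otherwise, since $\mathsf E\eta_t^2\le9\sigma^2$, the first fails with probability at most $36\sigma^2/(m\delta^2)$. By Lemma 2.3, each of the other three fails with probability at most $2\sigma^2/(m\delta^2)$. For the fourth, apply Lemma 2.3(ii) with the constants $\gamma/(4\sigma^2)$ and $2m\delta^2/\gamma$. Assume now that all four hold.

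(i) If $H>16L\rho/m$, then $\lambda L<1/16$. Lemma 3.2 then gives $\sum e_t\le\lambda^2m^2\delta^2=\rho^2\delta^2/H^2$. A rough trial therefore has $H\le\delta$.

(ii) We may assume $\rho>2\|c-x^*\|$. Put $Y^2=\frac1{2m}\sum\|y_t-x^*\|^2$. Since the trial is far, $Y>\rho/2$. Sum (3.3) at $z=x^*$ and divide by $4\lambda m$. By (f1) and the fourth inequality,
$$\tfrac34\gamma Y^2\le\|b\|Y+\frac{\delta^2}\gamma+\frac{\|c-x^*\|^2+2\rho^2}{4\lambda m}\le\big(\|b\|+\tfrac98H\big)Y+\frac{\delta^2}\gamma.$$
Hence $\gamma Y\le\frac32(\|b\|+H+\delta)$, and (ii) follows from $\rho<2Y$.

(iii) In a near trial every $\chi_t$ equals one. Use the second and third inequalities and $T>m$. □

The main estimate is that a round contracts $\Psi$, although the algorithm cannot compute $\Psi$.

**Lemma 3.7.** *Fix $\varepsilon>0$, and suppose that $N\ge Q^7\kappa$ and $N\ge|\log_2(\lambda_0L)|$. Outside an event of conditional probability at most $212\sigma^2/(N\varepsilon^2)$, a round of size $N$ satisfies*
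$$\Psi_{\rm after}\le\tfrac18\Psi_{\rm before}+5Q^2\varepsilon.$$

*Proof.* Subscripts $0,1,2$ on $G,r,u$ refer to the values after parts (a), (b), (c).

*Exceptional events.* After resampling, orthogonality of martingale differences gives
$$\mathsf E\|\nabla\omega\|^2\le\sum\frac{p_i^2\sigma^2}{\lceil Np_i\rceil}\le\frac{\sigma^2}N,\qquad\mathsf E\,\omega(c)^2\le\frac{\sigma^2r^2}N.$$
So the new error exceeds $\varepsilon$ with probability at most $2\sigma^2/(N\varepsilon^2)$.

Apply Lemma 3.6 to every trial of the round, with $\delta=(N/m)\varepsilon$. Its exceptional probability is at most $42m\sigma^2/(N^2\varepsilon^2)$. The values of $m$ sum to at most $5N$. The total exceptional probability is therefore at most $212\sigma^2/(N\varepsilon^2)$. We work outside these events.

*Part (a).* The function added to $\ell$ is $\omega^{\rm old}-\omega^{\rm new}$. Thus $G$ increases by at most the sum of the old and new errors, and
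$$\Phi:=G_0+u_0/Q^4\le\Psi_{\rm before}+\varepsilon.\tag{3.5}$$

*Part (b).* Put $W=u_0+G_0+\varepsilon$. We claim that after (b),
$$u_1\le73QW,\qquad G_1\le\frac{5G_0}Q+Q\varepsilon+\frac W{Q^5},\qquad\mathrm{err}\le2\varepsilon.\tag{3.6}$$
This is clear if (b) is skipped, so assume $G_0>0$.

Lemma 3.5 gives $\gamma\|c-x^*\|\le\frac32W$. Each trial has $\|b\|\le BG_0$, $H=BG_0/Q$ and $\delta=B\varepsilon$. By Lemma 3.6(ii), a far trial satisfies
$$\gamma\rho\le12BW.\tag{3.7}$$

The current value of $\rho=\lambda NG_0/Q$ never increases. We show that it satisfies (3.7) once the trials with a given $m$, and their halvings, are finished. For $m=1$, this is true if any of the $2N$ trials was far. If none was, then $\lambda=2^{-N}\lambda_0\le1/L$, so $\gamma\rho\le NG_0\le BW$. When $m$ doubles, either the new trial is far and (3.7) applies, or both $\rho$ and $B$ are halved. This proves the assertion.

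At the end $B=1$, so the final $\rho$ is at most $12W/\gamma$. The last trial that was not far used twice this final value. There are three cases.

If every trial was far, the final $\lambda$ equals $2^N\lambda_0\ge1/L$. Hence $G_0\le12Q\kappa W/N\le W/Q^5$. The certificate is unchanged and (3.6) holds.

If the last trial that was not far was rough, Lemma 3.6(i) and $\rho\le24W/\gamma$ give
$$G_0\le Q\max\{\varepsilon,384\kappa W/N\}\le Q\varepsilon+W/Q^5.$$
Again the certificate is unchanged and (3.6) holds.

If that trial was near, then $G_1=5G_0/Q$ and $u_1\le Q(u_0+72W)\le73QW$. The new noise function is $(B\omega+\omega')/(B+1)$. By Lemma 3.6(iii), its slope has norm at most $2\varepsilon$, and its absolute value at the old centre is at most $\varepsilon(r_0+\rho)$. The centre moves by at most $r_0+3\rho$. At the new centre the absolute value is therefore at most $3\varepsilon(r_0+3\rho)\le2\varepsilon r_1$. This proves (3.6).

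*Part (c).* Put $g=G_1+2\varepsilon$. We claim that
$$u_2\le\frac{2u_1}{Q^2}+10Q^4g,\qquad G_2\le5G_1+Q^2\varepsilon+\frac{u_1}{Q^6},\qquad\mathrm{err}\le2Q^2\varepsilon.\tag{3.8}$$
This is clear if (c) is skipped. Otherwise the trial has $b=0$, $H=G_1$, $\delta=\varepsilon$ and $\gamma\rho=u_1/Q^2$.

In the near case, $u_2=2u_1/Q^2$ and $G_2=5G_1$. Also $\|\nabla\omega'\|\le\varepsilon$ and $|\omega'(\bar y)|\le(1+\sqrt2)\varepsilon\rho\le2\varepsilon r_2$.

In the far case nothing changes. Lemmas 3.5 and 3.6(ii) give
$$u_1\le6Q^2g+3Q^2\sqrt{u_1g}\le6Q^2g+\tfrac12u_1+\tfrac92Q^4g,$$
so $u_2=u_1\le10Q^4g$.

In the rough case, Lemma 3.5 gives
$$u_2\le\frac{u_1}{Q^2}+g+\sqrt{u_1g}\le\frac{2u_1}{Q^2}+Q^2g.$$
Lemma 3.6(i) gives
$$G_2=Q^2G_1\le Q^2\varepsilon+\frac{16\kappa u_1}N\le Q^2\varepsilon+\frac{u_1}{Q^6}.$$
The noise function is unchanged and $r_2\ge r_1/Q^2$, so the error is at most $2Q^2\varepsilon$. This proves (3.8).

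*The whole round.* Combine (3.8), (3.6) and $W\le Q^4\Phi+\varepsilon$:
$$\begin{aligned}G_2+\frac{u_2}{Q^4}&\le15G_1+\frac{3u_1}{Q^6}+(Q^2+20)\varepsilon\\&\le\frac{75G_0}Q+\frac{234W}{Q^5}+(Q^2+15Q+20)\varepsilon\\&\le\frac{309}Q\Phi+2Q^2\varepsilon.\end{aligned}$$
Since $309/Q<1/8$, adding the error and using (3.5) finishes the proof. □

It remains to bound the first certificate. Put $R=\|x_0-x^*\|$ and $R_1=Re^{-\nu/(128\kappa)}$.

**Lemma 3.8.** *Suppose that $\nu\ge|\log_2(\lambda_0L)|+5$, and that $\eta\le S$ for every move in Steps 1 and 2. Then the first certificate satisfies $\Psi\le Q\kappa(\gamma R_1+S)$.*

*Proof.* Put $a=S/\gamma$. For a move, let $D,Y,D_+$ be the distances of $x,y,x^+$ from $x^*$. By (3.3) and (f1),
$$D_+^2+\tfrac79d^2+2\lambda\gamma Y(Y-a)\le D^2+2e.\tag{3.9}$$

Suppose first that $e=0$. If $Y\ge2a$, then (3.9) and $d^2+Y^2\ge D^2/2$ give
$$D_+^2\le\big(1-\tfrac12\min\{\tfrac79,\lambda\gamma\}\big)D^2.\tag{3.10}$$
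If $Y<2a$, then (3.2) gives $D_+\le Y+d/3\le D/3+8a/3$. Consequently, the property $D\le16a$ is preserved throughout Step 1, and (3.10) holds whenever $e=0$ and $D>16a$. In both cases we also have
$$d\le2(D+a)\qquad\text{if }e=0.\tag{3.11}$$

Suppose next that $e>0$ and $\lambda L\le1/16$. Then $\lambda S\le a/16$. Lemma 3.2 gives $d\le7\lambda S$, $e\le2\lambda^2S^2$ and $\|x-x^+\|\le11\lambda S$. Insert $D^2-D_+^2\le2D\|x-x^+\|$ and $D\le Y+7a/16$ into (3.9). This yields
$$Y^2\le aY+11aD+a^2/8\le12aY+5a^2,$$
and hence $D\le16a$.

Thus, if $D>16a$ throughout Step 1, the stepsize is halved only when it exceeds $1/(16L)$. It then always exceeds $1/(32L)$ and is halved at most $2\nu$ times. At least $\nu$ moves have $e=0$, and each multiplies $D^2$ by at most $1-1/(64\kappa)$. In all cases Step 1 ends with
$$D\le R_1+16a.\tag{3.12}$$

Now let $\lambda$ be the stepsize at which Step 2 stops. If $\lambda>1/(32L)$, it is not the last stepsize on the list, so $e=0$. By (3.11),
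$$u\le2(\gamma D+S),\qquad G\le128\kappa(\gamma D+S).$$
If $\lambda\le1/(32L)$, it is not the first stepsize on the list. The preceding move had $e>0$, so its value of $d$ was at most $14\lambda S$. Both moves use the same $\phi$, so Lemma 2.2 gives $d\le14\lambda S$ for the present move too. Therefore $r\le16\lambda S$, $u\le S$ and $G\le32S$.

In both cases $\mathrm{err}\le S$, so $\Psi\le131\kappa(\gamma D+S)$. Now use (3.12) and $131\cdot17<Q$. □

**Theorem 3.9.** *There is an absolute constant $C$ with the following property. Let Assumption 1 hold, and suppose that*
$$\frac n{\log^2n}\ge C\big(\kappa+|\log(\lambda_0L)|\big).\tag{3.13}$$
*Then, for every $\tau\ge1$, the output and the final certificate of Algorithm 3.1 satisfy*
$$\gamma\|\hat x-x^*\|^2\le\Gamma\le\gamma R^2e^{-n/(C\kappa)}+\frac{C\tau^2\sigma^2}{\gamma n}\tag{3.14}$$
*with probability at least $1-\tau^{-2}$. The algorithm uses none of $\gamma,L,\sigma,R,\tau$.*

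*Proof.* We may assume $\sigma>0$. Indeed, Assumption 1 remains true when $\sigma$ is increased, so the case $\sigma=0$ follows by a limit.

We have $\nu>n/160$ and $N_k\ge\nu/(2J^2)$. For large enough $C$, condition (3.13) therefore gives
$$\nu\ge N_k\ge Q^7\kappa+|\log_2(\lambda_0L)|\qquad\text{for all }k.$$

Put $s=22\tau\sigma$ and $S=s\sqrt\nu$. Steps 1 and 2 make at most $6\nu$ moves. By Markov's inequality, the probability that one of them has $\eta>S$ is at most $54\sigma^2/s^2$.

Apply Lemma 3.7 to round $k$ with $\varepsilon_k=2^ks/\sqrt\nu$. Since $N_k\ge2^{-k}\nu$, its exceptional probability is at most $212\cdot2^{-k}\sigma^2/s^2$. All the exceptional events together have probability at most $478\sigma^2/s^2\le\tau^{-2}$.

Outside them, Lemmas 3.7 and 3.8 show that the final certificate satisfies
$$\Psi\le8^{-J}Q\kappa(\gamma R_1+S)+5Q^2\sum_{k\ge0}8^{-k}\varepsilon_k\le\frac{Q\kappa}{\nu^3}(\gamma R_1+s\sqrt\nu)+\frac{7Q^2s}{\sqrt\nu}.$$
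Since $\kappa\le\nu/Q^7$,
$$u+G+\mathrm{err}\le Q^4\Psi\le\tfrac12\gamma R_1+\frac{8Q^6s}{\sqrt\nu}.$$
Lemma 3.5 now gives
$$\gamma\|\hat x-x^*\|^2\le\Gamma\le\gamma R_1^2+\frac{192Q^{12}s^2}{\gamma\nu},$$
which implies (3.14). □

The standard majority device [15] converts this into bounds in mean square and with high confidence.

**Corollary 3.10.** *Let Assumption 1 hold. Run Algorithm 3.1 from $x_0$ a total of $q$ times, each with budget $\lfloor n/q\rfloor$, and suppose that this budget satisfies (3.13). For each output, find the smallest ball centred at it that contains more than half of the outputs. Let $\tilde x$ be an output whose ball has least radius.*

(i) *If $q=3$, then*
$$\mathsf E\|\tilde x-x^*\|^2\le9R^2e^{-n/(C\kappa)}+\frac{C\sigma^2}{\gamma^2n}.$$

(ii) *If $0<\alpha<1$ and $q=\lceil8\log(1/\alpha)\rceil$, then with probability at least $1-\alpha$,*
$$\|\tilde x-x^*\|^2\le9R^2e^{-n/(Cq\kappa)}+\frac{Cq\sigma^2}{\gamma^2n}.$$

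*Proof.* Suppose that more than half of the outputs lie within distance $\rho$ of $x^*$. The selected ball then has radius at most $2\rho$ and contains one of these outputs. Hence $\|\tilde x-x^*\|\le3\rho$.

Theorem 3.9 applies to each run conditionally on the preceding ones. Write its bound on the squared distance as $A_1+\tau^2A_2$. For $q=3$,
$$\mathsf P\big(\|\tilde x-x^*\|^2>9A_1+9\tau^2A_2\big)\le3\tau^{-4}\qquad(\tau\ge1).$$
Integration gives $\mathsf E\|\tilde x-x^*\|^2\le9A_1+36A_2$, which is (i).

For (ii), take $\tau=2$. By the Azuma–Hoeffding inequality, at least half of the runs fail with probability at most $e^{-q/8}\le\alpha$. □

**Note.** For $f(x,y)=\langle F(x),y-x\rangle$, problem (EP) is a variational inequality. A query returns $F(x)+\xi$, and each proximal subproblem is a projection onto $K$.

**Corollary 3.11.** *Let $L\ge\gamma>0$, and let $F:K\to\mathbb H$ satisfy $\|F(x)-F(y)\|\le L\|x-y\|+\sigma$. Suppose that $F$ is observed without bias and with variance at most $\sigma^2$.*

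(i) *If $F$ is strongly pseudomonotone with modulus $\gamma$ and its variational inequality has a solution $x^*$, then Theorem 3.9 and Corollary 3.10 apply.*

(ii) *Suppose instead that $F(x)$ is a subgradient at $x$ of a convex function $\varphi$, and that some $x^*\in K$ satisfies $\varphi(y)-\varphi(x^*)\ge\gamma\|y-x^*\|^2$ on $K$. Under (3.13), for every $\tau\ge1$, with probability at least $1-\tau^{-2}$,*
$$\varphi(\hat x)-\varphi(x^*)\le\gamma R^2e^{-n/(C\kappa)}+\frac{C\tau^2\sigma^2}{\gamma n}.$$

*Proof.* Condition (f2) follows from
$$f(x,z)-f(x,y)-f(y,z)=\langle F(x)-F(y),z-y\rangle.$$
This proves (i). In (ii) we have $-f(y,x^*)\ge\varphi(y)-\varphi(x^*)$. This gives (f1), and by Jensen's inequality it also gives $\varphi(\hat x)-\varphi(x^*)\le\Gamma$. □

Part (ii) includes nonsmooth strongly convex minimization. If the stochastic subgradients have second moment at most $M^2$, take $\sigma=2M$ and $L=\gamma$. The noise term is then of order $M^2/(\gamma n)$, with neither $M$ nor $\gamma$ known.

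## 4. Comparison with other methods

### 4.1. Methods that know the constants

The classical two-point argument shows that the noise term in Corollary 3.10(i) cannot be improved by more than a constant factor. Take $K=\mathbb R$, $x_0=0$ and $F(x)=\gamma(x\mp a)$, with $a=\sigma/(2\gamma\sqrt n)$ and $N(0,\sigma^2)$ noise.

For any method that makes $n$ queries, the two laws of the observations have relative entropy at most $1/2$. Their total variation distance is thus at most $1/2$. On one of the two problems the output misses the solution by at least $a$ with probability at least $1/4$. Its mean-square error there is at least $\sigma^2/(16\gamma^2n)$.

The order $n/\kappa$ in the exponent also matches the known lower bound for deterministic first-order methods on strongly monotone problems in high dimension with exact data [22].

### 4.2. Predetermined stepsizes

Now run (1.1) with each bifunction replaced by a noisy answer. A logarithmic loss for the last iterate of stochastic gradient descent is familiar from the step-decay analysis in [7]. The kink in the operator below turns fluctuation into bias, which averaging cannot remove.

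**Theorem 4.1.** *There is an absolute constant $c_0>0$ with the following property. Fix $\bar\lambda>0$ and let $n$ be sufficiently large. Choose any deterministic $\lambda_k\in(0,\bar\lambda]$, $\theta_k\in[0,1/4]$ and convex weights $a_0,\dots,a_n$, all of which may depend on $n$. Then there is a strongly monotone variational inequality on $\mathbb R^2$, satisfying Assumption 1 with*
$$\kappa=4,\qquad\sigma=R=1,\qquad n^{-1/4}\le2\gamma\le n^{-1/8},$$
*on which the noisy version of (1.1) satisfies*
$$\mathsf E\Big\|\sum_{k=0}^na_kx_k-x^*\Big\|^2\ge c_0\,\frac{\log n}{\gamma^2n}.$$

*Proof.* For a power of two $\beta\in[n^{-1/4},n^{-1/8}]$, let
$$F(p,q)=\beta(p,\ q-|p|),\qquad x_{-1}=x_0=(0,1).$$
Then $x^*=0$, and we may take $\gamma=\beta/2$ and $L=2\beta$. Add independent standard Gaussian noise to the first coordinate of every answer. Put $h_k=\beta\lambda_k$ and $t_k=\sum_{j<k}\lambda_j$. For large $n$ we have $h_k\le1/8$.

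For any sequence write $\bar z_k=z_k+\theta_k(z_k-z_{k-1})$. Let $x_k=(p_k,q_k)$, let $p_k'$ be the first coordinate of $y_k$, and let $\zeta_k',\zeta_k$ be the two noise variables of iteration $k$. Then
$$\begin{aligned}p_k'&=(1-h_k)\bar p_k-\lambda_k\zeta_k',\\ p_{k+1}&=(1-h_k+h_k^2)\bar p_k+h_k\lambda_k\zeta_k'-\lambda_k\zeta_k,\\ q_{k+1}&=(1-h_k+h_k^2)\bar q_k+h_k(|p_k'|-h_k|\bar p_k|).\end{aligned}$$
All first coordinates are centred Gaussians. Hence the last term has expectation at least
$$h_k(1-2h_k)\,\mathsf E|\bar p_k|\ge\tfrac12h_k\sqrt{\operatorname{Var}\bar p_k}.\tag{4.1}$$

Consider the homogeneous recursion $z_{k+1}=(1-h_k+h_k^2)\bar z_k$, started from $z_j=1$ and $z_{j-1}\in\{0,1\}$. Put $\alpha_k=\max\{z_{k-1}/z_k-1,0\}$, so that $\alpha_j=0$. We have $\bar z_k\ge(1-\alpha_k/4)z_k$ whenever $z_k>0$. Using $1/(1-v)\le1+2v$ for $0\le v\le1/2$, induction gives
$$z_k>0,\qquad\alpha_{k+1}\le2h_k+\alpha_k/2\le1/2.$$
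Thus $\sum_{j<i\le k}\alpha_i\le4\beta(t_k-t_j)$, and
$$z_k\ge e^{-4\beta(t_k-t_j)},\qquad\bar z_k\ge z_k/2.\tag{4.2}$$

Fix $k\le n$ and define
$$\mathcal L_\beta=\{l<k:\beta(t_k-t_l)\le1\},\qquad\mathcal J_\beta=\{j<k:1<\beta(t_k-t_j)\le2\}.$$
By superposition, (4.1) and (4.2), every contribution to $\mathsf Eq_k$ is nonnegative.

If $\beta t_k\le2$, the initial condition alone gives $\mathsf Eq_k\ge e^{-8}$.

If $\beta t_k>2$, the numbers $h_j$ sum to at least $7/8$ over each of $\mathcal L_\beta$ and $\mathcal J_\beta$. For $l\in\mathcal L_\beta$, (4.2) and the Cauchy–Schwarz inequality give
$$\operatorname{Var}\bar p_l\ge\frac{e^{-16}}4\sum_{j\in\mathcal J_\beta}\lambda_j^2\ge\frac{e^{-16}}{8\beta^2|\mathcal J_\beta|}.$$
Insert this into (4.1), and sum over $l\in\mathcal L_\beta$ using (4.2).

Since $\beta\ge n^{-1/4}$, both cases yield
$$\beta\,\mathsf Eq_k\ge c_1\big(|\mathcal J_\beta|+\sqrt n\big)^{-1/2}$$
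with an absolute constant $c_1>0$.

The number $I$ of admissible values of $\beta$ is of order $\log n$, and their sets $\mathcal J_\beta$ are disjoint. By Jensen's inequality, the average of $\beta\,\mathsf Eq_k$ over $\beta$ is at least
$$c_1\big(n/I+\sqrt n\big)^{-1/2}\ge c_2\sqrt{(\log n)/n}.$$
This holds for every $k$. Hence some $\beta$ satisfies $\beta\,\mathsf E\sum a_kq_k\ge c_2\sqrt{(\log n)/n}$. Squaring and applying Jensen's inequality proves the theorem. □

On all of these problems, Corollary 3.10(i) with $\lambda_0=1$ gives mean-square error $O(1/(\gamma^2n))$.

### 4.3. Nash–Cournot model with random data

The test problems in [17, 20] have the form
$$f(x,y)=\langle\mathsf Ax+\mathsf By+\mathsf c,\ y-x\rangle$$
on a box, where $\mathsf B$ is symmetric positive semidefinite and $\mathsf A-\mathsf B$ is symmetric positive definite. Conditions (f1)–(f3) hold with $\gamma$ and $L$ equal to the smallest and largest eigenvalues of $\mathsf A-\mathsf B$.

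Suppose that $\mathsf B$ is known, while $\mathsf A$ and $\mathsf c$ are available only through independent, identically distributed, unbiased samples $(\hat{\mathsf A},\hat{\mathsf c})$ with finite second moments. The noise is then
$$\xi=(\hat{\mathsf A}-\mathsf A)x+\hat{\mathsf c}-\mathsf c.$$
It satisfies (f4) because the box is bounded. Corollary 3.10 therefore applies, with no strict complementarity assumption at the equilibrium.

## 5. Conclusion

For strongly pseudomonotone equilibrium problems of Lipschitz type, convex in the second argument and observed with unbiased linear noise of bounded variance, the optimal order of error can be reached without knowing any constant of the problem. The predetermined stepsizes of (1.1) cannot achieve this, even with inertia up to $1/4$ and averaging. The guarantee starts at the budget (3.13). Whether the factor $\log^2n$ in that condition can be removed remains open.
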